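# Strong Lottery Tickets with a Shared ε-Perturbation: A Sharp Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong, Liao and Kyrillidis model pre-training by letting each weight of a random network move by at most $\varepsilon$ before pruning. Their perturbation is chosen for a single target. We determine how large the network must be when one perturbation has to serve $m$ arbitrary targets, each with its own mask.

For random subset sum, $\max\{m,\log_2(1/\varepsilon)\}$ candidates are necessary and sufficient to hit any $m$ targets exactly, up to an additive logarithmic term. For ReLU networks and error $\eta\le\varepsilon$, the optimal ratio between the size of the candidate and the size of one target is asymptotically
$$\max\left\{\log_2\frac1\varepsilon,\ \frac{m\log_2(1/\eta)}{m+\log_2(\varepsilon/\eta)}\right\}.$$
The upper and lower bounds match, including the leading constant, for bounded depth and target width $d$ whenever $m\le\sqrt d$ and $\log d\ll\log_2(1/\varepsilon)\le\sqrt d$.

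## 1 Introduction

The strong Lottery Ticket Hypothesis (LTH) says that a large random network can be pruned into an approximation of any smaller target (Zhou et al., 2019; Ramanujan et al., 2020). The original LTH (Frankle and Carbin, 2019) chooses its mask only after training. Xiong, Liao and Kyrillidis (2023), henceforth XLK, connect the two by allowing an entrywise perturbation of size $\varepsilon$ before pruning. For a target of width $d$ and depth $L$, and for $\varepsilon\le1$, they reach error $\eta$ with an over-parameterization factor of order $\log(dL/\eta)$. In this range $\varepsilon$ affects only the constant in their bound, and they give no lower bound.

A perturbation that depends on the target can do much more. One way to measure how much is to make several targets share it, as tasks share a pre-trained backbone in practice (Mallya et al., 2018). This leads to our question.

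> *How many random weights are needed so that, for any $m$ targets, a single $\varepsilon$-perturbation of the network contains a ticket for each of them?*

The case $m=1$ is the problem of XLK. The limit $m\to\infty$ describes pre-training that knows nothing about the targets. Our contributions are as follows.

- We locate the threshold for exact subset sum with a shared perturbation. About $\log_2(1/\varepsilon)$ targets can be served for the price of one (Theorem 1). This gives exact representation of $m$ networks in the architecture of XLK (Corollary 1).
- We construct random networks that attain the ratio in the abstract (Theorem 2). In the construction, the mask of a weight helps approximate one target entry while its perturbation helps fit another. This saves up to a factor of two over both exact fitting and pure pruning.
- We prove a matching lower bound for every MLP of bounded depth, with any connectivity and any initial weights in $[-1,1]$ (Theorem 3).

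## 2 Related Works

**Strong Lottery Ticket Hypothesis.** Malach et al. (2020) proved the strong LTH with polynomial over-parameterization. Pensia et al. (2020) and Orseau et al. (2020) made it logarithmic. Pensia et al. also gave a covering lower bound for linear targets and unperturbed candidates of constant depth. Theorem 3 extends their argument to perturbations, several targets and deep targets. More recent work controls the sparsity of the ticket (Natale et al., 2024) and obtains exact representation when all weights lie on a finite grid (Kumar and Natale, 2026). Our targets have arbitrary real weights, and XLK is the closest earlier work.

**One network for many tasks.** Task-specific masks have been learned over pre-trained weights (Mallya et al., 2018) and over random weights (Wortsman et al., 2020). Burkholz et al. (2022) construct a ticket that is reused across tasks by refitting its last layer. We know of no earlier bounds for a bounded perturbation shared between tasks.

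**Random subset sum.** Lueker (1998) showed that $O(\log(1/\eta))$ uniform samples have subset sums within $\eta$ of every point of $[-\frac12,\frac12]$. Borgs et al. (2001) found the sharp threshold for the related partition problem. We use Lueker's recurrence, the second-moment-then-squaring scheme of Erdős and Rényi (1965), and a quantitative form of Odlyzko's (1988) bound on cube points in a subspace. What we need beyond these works is that the *set* of solutions has almost full dimension for every target.

## 3 Notations and Setup

**Notation.** Logarithms are in base 2. We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma(u)=\max\{u,0\}$, and $I=[-\frac12,\frac12]$. Throughout, $0<\varepsilon\le1$, $0\le\eta\le\varepsilon$ and $0<\delta\le\frac12$. Put
$$a=\log\frac1\varepsilon,\qquad b=\log\frac1\eta,\qquad \Lambda=\max\left\{a,\ \frac{mb}{m+b-a}\right\}.$$
The first term attains the maximum when $m\le a$, and the second does when $m\ge a$. For $\eta=0$, expressions in $b$ mean their limits as $b\to\infty$, so that $\Lambda=\max\{a,m\}$.

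**Setup.** A *target* is a network $f(x)=W^L\sigma(\cdots\sigma(W^1x))$ with $d\times d$ matrices. We keep the normalization of XLK.

**Assumption 1.** Every target matrix satisfies $\|W^\ell\|\le1$ and $\|W^\ell\|_{\max}\le\frac12$.

A *candidate* is a bias-free ReLU MLP with a linear last layer, a fixed set of $N$ edges between consecutive layers, and weights $\theta\in[-1,1]^N$. Its layers may be dense or sparse. Its *size* $N$ counts all edges before pruning. For a mask $s\in\{0,1\}^N$ and a perturbation $y\in[-\varepsilon,\varepsilon]^N$, let $g_{s,y}$ be the network with weights $s\odot(\theta+y)$.

The candidate is **$(m,\varepsilon,\eta)$-universal** if, for all targets $f_1,\dots,f_m$, there are one perturbation $y$ and masks $s_1,\dots,s_m$ such that
$$\max_{j\le m}\ \sup_{\|x\|\le1}\|f_j(x)-g_{s_j,y}(x)\|\le\eta .$$

## 4 Subset Sum with a Shared ε-Perturbation

Say that $x\in\mathbb R^n$ *fits $m$ targets* if, for all $z_1,\dots,z_m\in I$, there are $y\in[-\varepsilon,\varepsilon]^n$ and $s_1,\dots,s_m\in\{0,1\}^n$ with
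$$s_j\cdot(x+y)=z_j\qquad(j=1,\dots,m).$$

**Theorem 1.** *Let $n_*=\max\{m,a\}$. There is an absolute constant $C$ such that, if $n\ge n_*+C\log(n_*/\delta)$, a uniform $x\in[-1,1]^n$ fits $m$ targets with probability at least $1-\delta$. Conversely, if some $x\in\mathbb R^n$ fits $m$ targets, then $n\ge m$ and $n\ge a-\log(2n)$.*

The proof uses two definitions. A nonempty set $A\subseteq\{0,1\}^n$ is **$(r,\kappa)$-wide** if there is a subspace $E$ of dimension at least $r$ such that
$$\max_{s,s'\in A}\xi\cdot(s-s')\ge\kappa\|\xi\|\qquad\text{for all }\xi\in E.$$
For an integer $t<n$, a vector $x\in\mathbb R^n$ is **$t$-good** if, for every $z\in I$, the set $\{s:|s\cdot x-z|\le2^{t-n}\}$ is $(n-t,2^{-t})$-wide.

**Lemma 1.** *There is an absolute constant $C_0$ such that, if $n>t\ge C_0\log(n/\delta)$, a uniform $x\in[-1,1]^n$ is $t$-good with probability at least $1-\delta$.*

*Sketch of proof.* Appendix A proves both statements in three stages.

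1. For many $z$, the very accurate solutions have nearly the same second-moment matrix as the much larger set of rough solutions. They therefore form a wide set.
2. A few further candidates translate these values of $z$ until they nearly fill $I$.
3. From $m$ wide sets we select well-conditioned masks. A linear system for $y$ then removes all $m$ errors.

**Remark 1.** A bound of $m+O(\log(1/\varepsilon\delta))$ follows from Lueker's theorem by giving each target a private candidate to perturb. Theorem 1 replaces this sum by a maximum with constant one. It does so even when all targets are within $\varepsilon$ of each other and must draw their masks from essentially the same small solution set.

## 5 Strong Lottery Ticket Hypothesis with a Shared ε-Perturbation

We begin with the architecture of XLK. It has $2L$ dense layers. Each odd layer has half its rows equal to $+1$ and half equal to $-1$, and is not perturbed. The even layers are uniform on $[-1,1]$.

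**Corollary 1.** *Let the odd layers have width $2nd$ and the even layers width $d$, where $n\ge n_*+C\log(2n_*d^2L/\delta)$. Then the candidate is $(m,\varepsilon,0)$-universal with probability at least $1-\delta$.*

*Proof.* As in Pensia et al. and XLK, prune each odd layer to $n$ copies of $\sigma(x_k)$ and $n$ copies of $\sigma(-x_k)$ for each of its inputs $x_k$. Then use $wx_k=w\sigma(x_k)-w\sigma(-x_k)$. Each matrix position gives two instances of Theorem 1 with $m$ targets. Take a union bound over the $2d^2L$ instances. ∎

When $m>a$, this construction wastes mask bits. An entry uses about $m$ weights, although $a$ mask bits per target already bring it within reach of the perturbation. The next lemma spends the other $m-a$ bits on additional targets.

**Lemma 2.** *Let $x^0\in\mathbb R^{n_0}$ and $x^1,\dots,x^p\in\mathbb R^{n_1}$ be $t$-good, and put $n=n_0+pn_1$. Suppose that*
$$4n\le2^t,\qquad t<n_1\le a,\qquad n_0\ge a+6t,\qquad m\le n-(p+1)t.$$
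*Then for all $z_j\in[-\frac14,\frac14]$ and $r_{ji}\in I$ there are one $y\in[-\varepsilon,\varepsilon]^n$ and masks $s_1,\dots,s_m$ whose block sums $B_{ji}=s_j^i\cdot(x^i+y^i)$ satisfy*
$$B_{j0}+2^{-t}\sum_{i=1}^pB_{ji}=z_j,\qquad |B_{ji}-r_{ji}|\le2^{t+1-n_1}\qquad(j\le m,\ 1\le i\le p).$$

**Theorem 2.** *Let $d\to\infty$ with $m,a\le\sqrt d$ and $\log(dL/\delta)=o(a)$. There is an architecture with $3L$ layers and*
$$N\le(1+o(1))\,Ld^2\Lambda$$
*edges that is $(m,\varepsilon,\eta)$-universal with probability at least $1-\delta$. In each triple of layers, the first has fixed, unperturbed weights $\pm1$, and the other two have independent uniform weights in $[-1,1]$. The third layers are dense and contain all but $o(N)$ of the edges.*

*Sketch of proof.* By Lemma 2, about $m$ weights fit one entry exactly, which is worth $b$ bits per target. They also supply $m-a$ bits per target to other entries. Since each entry needs $b$ bits, the cost per entry is $mb/(b+m-a)$. Two sparse layers prepare the combinations of inputs that let a weight act on two entries at different scales. See Appendix B.

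**Theorem 3.** *Let $d>2L$. Every $(m,\varepsilon,\eta)$-universal candidate with $N$ edges and $K$ layers satisfies*
$$N\ge L(d-2L)^2\max\left\{a-\Delta,\ \frac{m(b-\Delta)}{m+b-a+\Delta}\right\},$$
*where $\Delta=K\log(4N)+(L+1)\log(8d^3)+2$.*

*Sketch of proof.* We build targets in which almost every weight of every layer can be read from the output at a fixed input. A candidate weight supplies $m$ mask bits and at most $b-a+\Delta$ useful perturbation bits. Appendix C compares the two counts.

**Corollary 2.** *Fix $L$ and $K\ge3L$. Let $d\to\infty$ with $m,a\le\sqrt d$ and $a/\log d\to\infty$. The least size of an $(m,\varepsilon,\eta)$-universal candidate with at most $K$ layers is $(1+o(1))Ld^2\Lambda$. A random candidate attains it with probability tending to one.*

**Remark 2.** For $m=1$, the best possible factor in this regime is $\log(1/\varepsilon)$, for every $\eta\le\varepsilon$. It stays the same up to $m=\log(1/\varepsilon)$. For $m=b\gg a$, exact fitting and pure pruning each need a factor of about $b$, while $\Lambda\sim b/2$.

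**Remark 3.** Suppose a perturbation is chosen before the targets are known and works for all of them. The candidate is then universal for every $m$. Letting $m\to\infty$ in Theorem 3 gives $N\ge L(d-2L)^2(b-\Delta)$, so the full factor $\log(1/\eta)$ returns.

## 6 Concluding Remarks

We determined the optimal size of a random network that serves $m$ targets through one $\varepsilon$-perturbation. Once $m\ge\log(1/\varepsilon)$, each weight contributes its $m$ mask bits and its $\log(\varepsilon/\eta)$ perturbation bits with asymptotically no loss.

The results concern existence and give no efficient algorithm. Theorems 1 and 3 and Corollary 1 hold for all $\varepsilon\le1$. The sharp constant for networks needs superpolynomially small $\varepsilon$ and uses two sparse layers per target layer. We leave open whether $(1+o(1))\Lambda$ candidates suffice for the scalar problem with error $\eta>0$, where there are no other entries to take the spare mask bits.

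## References

- C. Borgs, J. Chayes, B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19.
- R. Burkholz, N. Laha, R. Mukherjee, A. Gotovos (2022). On the existence of universal lottery tickets. *ICLR*.
- P. Erdős, A. Rényi (1965). Probabilistic methods in group theory. *J. Analyse Math.* 14.
- J. Frankle, M. Carbin (2019). The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*.
- A. Kumar, E. Natale (2026). A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.
- G. Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir (2020). Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*.
- A. Mallya, D. Davis, S. Lazebnik (2018). Piggyback: Adapting a single network to multiple tasks by learning to mask weights. *ECCV*.
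- E. Natale, D. Ferré, G. Giambartolomei, F. Giroire, F. Mallmann-Trenn (2024). On the sparsity of the strong lottery ticket hypothesis. *NeurIPS*.
- A. Odlyzko (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47.
- L. Orseau, M. Hutter, O. Rivasplata (2020). Logarithmic pruning is all you need. *NeurIPS*.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos (2020). Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi, M. Rastegari (2020). What's hidden in a randomly weighted neural network? *CVPR*.
- M. Wortsman et al. (2020). Supermasks in superposition. arXiv:2006.14769.
- Z. Xiong, F. Liao, A. Kyrillidis (2023). Strong lottery ticket hypothesis with ε-perturbation. *AISTATS*. arXiv:2210.16589.
- H. Zhou, J. Lan, R. Liu, J. Yosinski (2019). Deconstructing lottery tickets: Zeros, signs, and the supermask. *NeurIPS*.

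## A Proof of Theorem 1

### A.1 Wide sets

**Lemma 3.**

*(i) If $A_1,\dots,A_m\subseteq\{0,1\}^n$ are $(m,\kappa)$-wide, there are $s_j\in A_j$ with the following property. For every $e\in\mathbb R^m$, the system $s_j\cdot y=e_j$ has a solution with $\|y\|\le2m\|e\|_\infty/\kappa$.*

*(ii) A product of $(r_i,\kappa)$-wide sets is $(\sum_i r_i,\kappa)$-wide.*

*(iii) Let $A\subseteq\{0,1\}^{n'}\times\{0,1\}^{n''}$, $n=n'+n''$ and $\kappa\le1$. Suppose the projection of $A$ to the first factor is $(r',\kappa)$-wide and some fiber is $(r'',\kappa)$-wide. Then $A$ is $(r'+r'',\kappa^2/(3\sqrt n))$-wide.*

*Proof.* (i) Let $V$ be a subspace of dimension less than $m$. The subspace witnessing that $A_j$ is wide contains a unit vector orthogonal to $V$. Hence some point of $A_j$ is at distance at least $\kappa/2$ from $V$.

As in Auerbach's lemma, choose $s_j\in A_j$ to maximize the volume of the parallelepiped they span. A greedy choice shows that this volume is positive. By maximality, the component $v_j$ of $s_j$ orthogonal to the other masks has norm at least $\kappa/2$. Take $y=\sum_je_jv_j/\|v_j\|^2$.

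(ii) Use the direct sum of the witnessing subspaces. The ranges of linear functions add over a product, and $\sum_i\|\xi_i\|\ge\|\xi\|$.

(iii) Take $\xi=(\xi',\xi'')$ in the direct sum of the two witnessing subspaces, and let $\omega=\max_{s,s'\in A}\xi\cdot(s-s')$. The fiber gives $\omega\ge\kappa\|\xi''\|$. The projection gives $\omega\ge\kappa\|\xi'\|-\sqrt n\|\xi''\|$. Together these imply $\|\xi'\|+\|\xi''\|\le3\sqrt n\,\omega/\kappa^2$. ∎

**Lemma 4.** *Let $\Pi$ be an orthogonal projection of rank $q$ on $\mathbb R^k$. At most $2^{k-q}$ points $s\in\{0,1\}^k$ satisfy $\|\Pi s\|<1/(2\sqrt k)$.*

*Proof.* Choose $q$ columns of $\Pi$ in turn, each at distance at least $k^{-1/2}$ from the span of the earlier ones. This is possible because, after $i<q$ choices, the squared distances of all $k$ columns to that span sum to $q-i\ge1$.

Consider two distinct cube points that differ only in the chosen coordinates. Looking at the last chosen coordinate in which they differ shows that their projections are at least $k^{-1/2}$ apart. So each setting of the other $k-q$ coordinates contributes at most one point. ∎

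### A.2 Proof of Lemma 1

Put
$$T=40n/\delta,\qquad k=n-\lfloor t/2\rfloor,\qquad h=T^{-15},\qquad\gamma=2^{-k}/h,\qquad q=\lceil17\log T\rceil .$$
For $C_0$ large enough,
$$\gamma\le h,\qquad 2\gamma\le2^{t-n},\qquad k-q\ge n-t,\qquad T^{-4}\ge2^{-t}.\tag{1}$$

In Steps 1 and 2, $x$ denotes the first $k$ candidates and $s$ ranges over $\{0,1\}^k$. Let $\psi_w$ be the uniform density on $[-w,w]$, and define
$$F_w(z)=2^{-k}\sum_s\psi_w(s\cdot x-z),\qquad M_w(z)=2^{-k}\sum_s\psi_w(s\cdot x-z)\,ss^\top .$$

**Step 1: three estimates.** We show that, with probability at least $1-(4k+2)/T$,
$$\int_IF_h\ge\frac1T,\qquad\int_{\mathbb R}F_h^2\le T,\qquad\int_{\mathbb R}\|M_\gamma-M_h\|_F^2\le T^3h.\tag{2}$$

For the first estimate, let $s$ be uniform and write $s\cdot x=X-X'$, where
$$X=\tfrac12\sum_i x_i,\qquad X'=\tfrac12\sum_i(1-2s_i)x_i.$$
Given $|x_1|,\dots,|x_k|$, the variables $X$ and $X'$ have the same law $\nu$, and $X'$ is independent of $x$. Cut $[-k/2,k/2]$ into $4k$ cells of length $\frac14$. The probability that $X$ lands in a cell of $\nu$-mass below $1/T$ is at most $4k/T$. Otherwise, at least a $1/T$ fraction of the masks satisfy $|s\cdot x|\le\frac14$. Since $h\le\frac14$, the first estimate follows.

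For $s\ne s'$, the variable $(s-s')\cdot x$ is a sum of independent uniforms on $[-1,1]$. Its density is at most $\frac12$ and is $\frac14$-Lipschitz on $(-1,1)$. Expanding the square gives
$$\mathbb E\int F_h^2\le \frac{2^{-k}}{2h}+\frac12\le1.$$

Next let $\Psi=(\psi_\gamma-\psi_h)*(\psi_\gamma-\psi_h)$. It is supported in $[-2h,2h]$, and it satisfies $\int\Psi=0$, $\int|\Psi|\le4$ and $0\le\Psi(0)\le1/(2\gamma)$. The Lipschitz bound gives $|\mathbb E\,\Psi((s-s')\cdot x)|\le2h$ for $s\ne s'$. Expanding the square of each matrix entry gives
$$\mathbb E\int\|M_\gamma-M_h\|_F^2\le k^2\left(\frac{2^{-k}}{2\gamma}+2h\right)\le3k^2h\le T^2h .$$
Markov's inequality yields the other two estimates in (2).

**Step 2: many targets have wide solution sets.** Assume (2). The integral of $F_h$ over $\{z\in I:F_h(z)\ge1/(2T)\}$ is at least $1/(2T)$. By Cauchy–Schwarz, this set has measure at least $1/(4T^3)$.

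Remove from it the points where $F_\gamma>T^4$ and the points where $\|M_\gamma-M_h\|_F>T^{-4}$. Each removal costs measure at most $T^{-4}$, by $\int F_\gamma=1$ and by (2) respectively. The remaining set $Z_0$ has measure at least $T^{-4}$.

Fix $z\in Z_0$, and let $\Pi$ project onto the $q$ lowest eigenvectors of $M_h(z)$. By Lemma 4,
$$\operatorname{tr}(\Pi M_h(z))\ge\frac1{4k}\left(F_h(z)-\frac{2^{-q}}{2h}\right)\ge\frac1{16kT}.$$
So the $q$-th smallest eigenvalue of $M_h(z)$ is at least $1/(16k^2T)\ge2T^{-4}$. By Weyl's inequality, $M_\gamma(z)$ has at least $k-q+1$ eigenvalues of size at least $T^{-4}$.

In particular, $A=\{s:|s\cdot x-z|\le\gamma\}$ is nonempty. The uniform law on $A$ has second-moment matrix $M_\gamma(z)/F_\gamma(z)$, with at least $k-q+1$ eigenvalues of size at least $T^{-8}$. Intersect the span of their eigenvectors with the orthogonal complement of the mean of this law. On the resulting subspace, $\operatorname{Var}(\xi\cdot s)\ge T^{-8}\|\xi\|^2$. Thus $A$ is $(k-q,T^{-4})$-wide.

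**Step 3: reaching every target.** Reveal the remaining candidates, and set
$$Z_i=\big(Z_{i-1}\cup(Z_{i-1}+x_{k+i})\big)\cap I.$$
For every $z\in Z_i$, the masks in $\{0,1\}^n$ with error at most $\gamma$ form a $(k-q,T^{-4})$-wide set. Indeed, they include a set from Step 2 with fixed bits appended.

Group these candidates into rounds of two. Let $Z$ be the current set at the start of a round, and let $\mu$ be its measure.

- Suppose $\mu\le\frac78$. The first candidate adds measure at most $\mu$, and its expected contribution is $\mu(1-\mu)/2\ge\mu/16$. So with probability at least $\frac1{32}$, the measure grows by a factor of at least $\frac{33}{32}$.
- Suppose $u=1-\mu<\frac18$. With probability $\frac1{16}$, the first candidate lies in $[0,\frac12]$ and the second in $[-\frac12,0]$. Condition on this. For each $z\in I\setminus Z$, subtracting one of the two candidates gives a uniform point of a subinterval of $I$ of length $\frac12$. So $z$ stays uncovered with probability at most $2u$. By Markov's inequality, the new uncovered measure $u'$ satisfies $4u'\le(4u)^2$ with overall probability at least $\frac1{32}$.

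Call these outcomes successes. After $O(\log T)$ successes we have $\mu>\frac78$. After $\lceil\log n\rceil$ more we have $u\le2^{-n}<\gamma$.

Each round succeeds with conditional probability at least $\frac1{32}$, and there are $\lfloor t/4\rfloor$ rounds. For large $C_0$, a Chernoff bound gives enough successes with probability at least $1-1/T$. Every point of $I$ is then within $\gamma$ of the final set, so its solutions with error at most $2\gamma$ form a $(k-q,T^{-4})$-wide set. By (1), the full vector is $t$-good. The total failure probability is at most $(4k+3)/T\le\delta$. ∎

### A.3 Completing the proof

We first show that
$$x\in\mathbb R^n\text{ is }t\text{-good},\quad 2m\le2^t,\quad n\ge\max\{m,a\}+3t\quad\Longrightarrow\quad x\text{ fits }m\text{ targets}.\tag{3}$$
The sets $A_j=\{s:|s\cdot x-z_j|\le2^{t-n}\}$ are $(m,2^{-t})$-wide. Choose masks by Lemma 3(i), and put $e_j=z_j-s_j\cdot x$. The resulting $y$ removes every error, and $\|y\|\le2m\,2^{2t-n}\le\varepsilon$.

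Now take $t=\lceil C'\log(n_*/\delta)\rceil$ and use only $\lceil n_*\rceil+3t$ of the candidates. For a large constant $C'$, both Lemma 1 and (3) apply. This proves the upper bound.

For the converse, $I^m$ is covered by finitely many affine images of $\mathbb R^n$, so $n\ge m$. Also, $I$ is covered by $2^n$ intervals of length at most $2n\varepsilon$, so $n\ge a-\log(2n)$. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 2

Let $A_j$ be the set of masks $(s^0,\dots,s^p)$ satisfying
$$|s^i\cdot x^i-r_{ji}|\le2^{t-n_1}\quad(1\le i\le p),\qquad\Big|s^0\cdot x^0+2^{-t}\sum_{i\ge1}s^i\cdot x^i-z_j\Big|\le2^{t-n_0}.$$
The first conditions imply $|s^i\cdot x^i|\le1$. Since $p2^{-t}\le\frac14$, the last condition then asks $s^0\cdot x^0$ to approximate a point of $I$. So every admissible $(s^1,\dots,s^p)$ has an $(n_0-t,2^{-t})$-wide fiber. By Lemma 3(ii) and (iii), $A_j$ is $(m,2^{-2t}/(3\sqrt n))$-wide.

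Lemma 3(i) gives masks $s_j\in A_j$ and a vector $v$ with
$$s_j\cdot v=z_j-s_j^0\cdot x^0-2^{-t}\sum_{i\ge1}s_j^i\cdot x^i,\qquad\|v\|\le6m\sqrt n\,2^{3t-n_0}\le2^{5t-n_0}\le2^{-t}\varepsilon .$$
Set $y^0=v^0$ and $y^i=2^tv^i$ for $i\ge1$. Then $\|y\|\le\varepsilon$, and the required equalities hold. Each block sum with $i\ge1$ moves by at most $\sqrt{n_1}\,\varepsilon\le2^{t-n_1}$. ∎

### B.2 The network

Let $t=\lceil C\log(dL/\delta)\rceil$ for a large constant $C$, so that $t=o(a)$. We describe the three layers that replace one target layer.

For large $d$, the random weights of the whole network will form at most $Ld^3$ blocks. These blocks are fixed in advance, and each has size in $(t,d]$. By Lemma 1, all of them are $t$-good with probability at least $1-\delta$. The rest of the proof is deterministic and applies to all targets.

**Step 1: nonnegative coordinates.** Split the $d$ inputs into $\lceil d/D\rceil$ classes of size at most $D=\lceil d^{1/4}\rceil$. For a class $Q$, put $\nu_Q=\sum_{k\in Q}\sigma(-x_k)$. Form a vector $\tilde x$ that contains, for each class,

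- the coordinates $2(x_k+\nu_Q)$ for $k\in Q$, and
- $J=\lceil2\sqrt D\rceil$ copies of $2\nu_Q$.

This vector has $(1+o(1))d$ coordinates. Each is twice a sum of distinct functions $\sigma(\pm x_k)$ from one class, and so lies in $[0,2\sqrt d\,\|x\|]$.

Let $w$ be a row of a target matrix. Then $w\cdot x=\tilde w\cdot\tilde x$, where $\tilde w$ equals $w_k/2$ on coordinates of the first kind and $-\sum_{k\in Q}w_k/(2J)$ on those of the second. Assumption 1 gives $\|\tilde w\|_\infty\le\frac14$.

**Step 2: the dense layer.** We choose $H\le(1+o(1))d\Lambda$ vectors $\phi_1,\dots,\phi_H$, independent of the targets. Each has entries in $[0,1]$, at most two of which are nonzero. The second layer will output the features $\phi_k\cdot\tilde x$, and the third layer joins every feature to every output.

Fix one output, with incoming random weights $v_1,\dots,v_H$ and target rows $\tilde w_1,\dots,\tilde w_m$. We will find one perturbation and $m$ masks such that
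$$\Big\|\sum_{k=1}^Hs_{jk}(v_k+y_k)\phi_k-\tilde w_j\Big\|_\infty\le2^{-t}\eta\qquad(j\le m).\tag{4}$$
Different outputs use disjoint weights, so they can be treated separately.

*Case 1: $m\le a$ or $b\ge md^{1/4}$.* Here $\Lambda=(1+o(1))\max\{m,a\}$. Repeat each coordinate vector $\lceil\max\{m,a\}\rceil+3t$ times, and let the corresponding weights form a block. By (3), we obtain (4) with zero error. This case includes $\eta=0$.

*Case 2: $m>a$ and $b<md^{1/4}$.* Put
$$n_0=\lceil a\rceil+6t,\quad n_1=\lceil\sqrt{at}\rceil,\quad p=\Big\lceil\frac{m-a}{n_1-t}\Big\rceil,\quad R=\Big\lceil\frac{b+t}{n_1-t-2}\Big\rceil,\quad\lambda=2^{t+2-n_1}.$$
Then $t=o(n_1)$ and $n_1=o(a)$. The hypotheses of Lemma 2 hold for large $d$.

Split the coordinates of $\tilde x$ into units of size $R+p$, padding the last unit with zeros. Since $R+p=O(d^{3/4})$, the padding is negligible. Within a unit, name the coordinate vectors $e_1,\dots,e_R$ and $e'_1,\dots,e'_p$. For each $\rho=1,\dots,R$, create a group consisting of

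- one block of $n_0$ copies of $e_\rho$, and
- for each $i\le p$, one block of $n_1$ copies of $2^{-t}e_\rho+\lambda^{\rho-1}e'_i$.

In the notation of Lemma 2, the contribution of this group to target $j$ is
$$\Big(B_{j0}+2^{-t}\sum_{i\ge1}B_{ji}\Big)e_\rho+\lambda^{\rho-1}\sum_{i\ge1}B_{ji}e'_i .$$

Process the groups in order. We maintain that, before group $\rho$, the residual of each target on each $e'_i$ has absolute value at most $\lambda^{\rho-1}/2$. This holds for $\rho=1$.

For group $\rho$, apply Lemma 2 with $z_j=\tilde w_j\cdot e_\rho$ and with $r_{ji}$ equal to the residual divided by $\lambda^{\rho-1}$. Coordinate $e_\rho$ becomes exact, and no other group touches it. The new residuals, which include the effect of the perturbation, are at most $\lambda^{\rho-1}2^{t+1-n_1}=\lambda^\rho/2$. Since $\lambda^R\le2^{-t}\eta$, we obtain (4).

It remains to count the features. We have
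$$n_0+pn_1=(1+o(1))m,\qquad R=(1+o(1))\frac b{n_1},\qquad R+p\ge\frac{b+m-a}{n_1}.$$
So the number of features per coordinate is
$$\frac{R(n_0+pn_1)}{R+p}\le(1+o(1))\frac{mb}{m+b-a}.$$

**Step 3: the sparse layers.** Each feature is a combination of at most $4D$ of the functions $\sigma(\pm x_k)$, with coefficients in $[0,4]$. Let $n_2=\lceil a\rceil+3t$. The first layer makes $8n_2$ copies of each such function, using one edge of weight $\pm1$ per copy. The second layer joins each feature neuron to all copies of the functions it needs.

Split each coefficient into eight equal parts. By (3) with $m=1$, each part is realized exactly by a block of $n_2$ weights. These masks and perturbations do not depend on the targets. The features are nonnegative, so the ReLU after the second layer leaves them unchanged.

The three layers have $16n_2d$ edges, at most $32n_2DH=O(d^{3/4}H)$ edges, and $dH$ edges respectively. The total is $(1+o(1))dH\le(1+o(1))d^2\Lambda$.

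**Step 4: composing the layers.** For large $d$, the padded vector $\tilde x$ has at most $2d$ coordinates. By (4), the three layers with the $j$-th mask compute a map $G_j$ such that
$$\|G_j(x)-W_jx\|\le\sqrt d\cdot2d\cdot2^{-t}\eta\cdot2\sqrt d\,\|x\|\le\frac\eta{2L}\|x\|\qquad\text{for all }x.$$
Compose $L$ such triples, with a ReLU between consecutive triples. Each target layer is 1-Lipschitz and fixes the origin. So on the unit ball, the error $\epsilon_\ell$ after $\ell$ target layers satisfies
$$\epsilon_\ell\le\epsilon_{\ell-1}+\frac\eta{2L}(1+\epsilon_{\ell-1}),\qquad\epsilon_0=0.$$
Hence $\epsilon_L\le e^{\eta/2}-1\le\eta$. ∎

## C Proof of Theorem 3 and Corollary 2

**Step 1: targets whose weights can be read off.** Put $q=d-2L+1$. Let $A^1,\dots,A^L$ be $q\times q$ matrices whose first row and first column consist of ones. Their other $P=L(d-2L)^2$ entries range freely over $[1,2]$.

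Build a network with $q$ data coordinates and $2L-1$ control coordinates. For indices $i_0,\dots,i_{L-1}\in\{1,\dots,q\}$, the test input has data part equal to the $i_0$-th basis vector and control part
$$(1,\ i_1,\ i_1^2,\ \dots,\ i_{L-1},\ i_{L-1}^2).$$
Layer $\ell$ copies the control part and applies $A^\ell$ to the data part. If $\ell<L$, it also adds $-4(i-i_\ell)^2$ to data neuron $i$. This term is a fixed linear function of the control part.

To read the entry $A^\ell_{ik}$, take the path $i_0,\dots,i_L$ with $(i_{\ell-1},i_\ell)=(k,i)$ and all other indices equal to 1. By induction, the only nonzero data neuron in each hidden layer is the one on the path. Its value is the product of the entries along the path so far, which is at most 2. Every other data neuron has preactivation at most $2\cdot2-4=0$. So output coordinate $i_L$ equals $A^\ell_{ik}$.

All weights of this network have absolute value at most $4d^2$. Divide each weight matrix and each test input by $8d^3$. Assumption 1 now holds, and the test inputs lie in the unit ball. Each free entry is read off with the factor $\alpha=(8d^3)^{-(L+1)}$.

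**Step 2: covering.** Every masked and perturbed layer of the candidate has norm at most $2\sqrt N$. Changing one layer at a time gives, for $\|x\|\le1$,
$$\|g_{s,y}(x)-g_{s,y'}(x)\|\le K\sqrt N(2\sqrt N)^{K-1}\|y-y'\|_\infty\le(4N)^K\|y-y'\|_\infty .$$

Fix $\tau\ge\eta$ with $\tau>0$. Cover $[-\varepsilon,\varepsilon]^N$ by $\lceil\varepsilon(4N)^K/\tau\rceil^N$ subcubes of half-side at most $\tau(4N)^{-K}$. Replacing a perturbation by the center of its subcube leaves an error of at most $2\tau$.

A subcube together with $m$ masks therefore confines each of the $mP$ free target entries to an interval of length $4\tau/\alpha$. By universality, these boxes cover $[1,2]^{mP}$. Comparing volumes gives
$$N\Big(m+\log\big\lceil\varepsilon(4N)^K/\tau\big\rceil\Big)\ge mP\log\frac{\alpha}{4\tau}.$$
The choice $\tau=\varepsilon(4N)^K$ gives $N\ge P(a-\Delta)$. The choice $\tau=\eta$ gives $N(m+b-a+\Delta)\ge mP(b-\Delta)$. If $\eta=0$, let $\tau\to0$ instead. This proves Theorem 3. ∎

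**Proof of Corollary 2.** The upper bound is Theorem 2 with $\delta=1/d$. For the lower bound we may assume $N\le Ld^2\Lambda\le Ld^3$, so that $\Delta=O(\log d)=o(a)$. If $m\le a$, use the first term in Theorem 3. If $m>a$, use the second, noting that both $b$ and $m+b-a$ are at least $a$. In either case $N\ge(1-o(1))Ld^2\Lambda$. ∎
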